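# Minimax rates for mid-quantile contrasts with discrete responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression models for the difference between two conditional mid-quantiles of a discrete response, such as a quantile treatment effect or an interquartile range. The conditional probabilities are $s$-Hölder functions of $d$ covariates, whose distribution is unknown. We determine the minimax rate for the coefficients, up to constants, for all $s$ and $d$. The rate is never parametric, even with one covariate and arbitrarily high smoothness. For a response with four or more equally spaced values, the mid-median treatment effect has rate $n^{-4s/(8s+3d)}$. The mid-interquartile range has rate $n^{-2s/(4s+d)}$ with four categories, $n^{-3s/(6s+2d)}$ with five, and $n^{-4s/(8s+3d)}$ with six or more. The cause is linear interpolation, which puts corners in the level sets of the contrast. The exponent is set by the degree of the polynomials needed to separate two such level sets. We also obtain the rates for models with many fixed effects.

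## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is used mostly to make comparisons. The same quantile is compared across two groups to obtain a quantile treatment effect (QTE), or two quantiles of one distribution are compared to measure spread. With a continuous response and enough smoothness, a QTE can be adjusted nonparametrically for covariates and still be estimated at the rate $n^{-1/2}$ (Lee, 2003).

With a discrete response, the quantile function is first made continuous. Jittering (Machado and Santos Silva, 2005) and mid-quantiles (Parzen, 2004; Ma, Genton and Parzen, 2011) both amount to linear interpolation. Geraci and Farcomeni (2019) introduced mid-quantile regression and fitted it in two steps, the first of which smooths the conditional probabilities. They reported a nonparametric rate and regarded it as a drawback. This raises the question of when slow convergence belongs to the estimator and when it belongs to the interpolated quantile itself.

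Two lines of work come closest to this question. The first concerns a smooth function of conditional means that is assumed constant in the covariates, notably the variance (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). There the parametric rate is attainable when $d\le 4s$. Frongillo et al. (2019) treat other polynomial functionals by grouping nearby observations. The second line concerns integrals of nonsmooth functions, with no regression constraint (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). There the nonparametric rate can be improved by logarithmic factors only. Neither theory covers a nonsmooth functional that satisfies a regression model at every covariate value.

We solve this problem for the difference of two mid-quantiles. The minimax rates are
$$
\delta_{n,K}=n^{-Ks/\{2Ks+(K-1)d\}},\qquad K\in\{2,3,4\},\tag{1}
$$
and $K$ can be read from the slopes of the two mid-quantile functions. Expressions of this form are known for the $L_K$ norm of a signal with $K$ even (Lepski, Nemirovski and Spokoiny, 1999), and $K=2$ gives the rate of nonparametric signal detection (Ingster and Suslina, 2003). In our problem no power appears in the target. The integer $K$ is the degree of a polynomial that separates two polygonal curves.

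We borrow moment matching from Lepski, Nemirovski and Spokoiny (1999), least favorable designs with gaps from Shen et al. (2020), and estimation by pairwise tests from Le Cam (1973) and Birgé (2006). The new ingredients are the determination of the separating degree, and a rigidity property of the model that lets simple cell averages work for every smoothness and every design.

Section 2 gives the model, the estimator and the theorems. Section 3 works out the rates for treatment effects and interquartile ranges, and Section 4 discusses limitations. Proofs are in Appendix A.

## 2. Methods

### 2.1 Mid-quantiles and their knots

Let $Y$ take the values $y_1<\dots<y_k$, $k\ge3$, with positive probabilities $m_1,\dots,m_k$. Its mid-probabilities are $\pi_j=m_1+\dots+m_{j-1}+m_j/2$. The mid-quantile function $H(p)$ joins the points $(\pi_j,y_j)$ by line segments. If $1<j<k$ and $\pi_{j-1}<p<\pi_{j+1}$, then
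$$
H(p)=y_j+\lambda^{\pm}\mu,\qquad \mu=p-\pi_j,\qquad \lambda^\pm=\frac{y_{j\pm1}-y_j}{\pi_{j\pm1}-\pi_j},\tag{2}
$$
where the superscript is the sign of $\mu$. When $\mu=0$, we say that the mid-quantile is at a *knot*. We call $\gamma=\lambda^+/\lambda^-$ the *bend*. For equally spaced values,
$$
\gamma=\frac{m_{j-1}+m_j}{m_j+m_{j+1}}.\tag{3}
$$

### 2.2 Conditional mid-quantile contrasts

We consider two kinds of contrast $T=H_1-H_0$.

* *Treatment effect.* We observe $(A,Y)$ with $A\in\{0,1\}$, and $H_i$ is the $p$th mid-quantile of $Y$ given $A=i$.
* *Spread.* We observe $Y$, and $H_i=H(p_i)$ for two levels $p_0<p_1$.

In both cases let $Z$ be the indicator vector of the observed category and let $m=EZ$, so that $T=T(m)$. Fix a compact set $\mathcal M$ of positive probability vectors at which each quantile level lies strictly between the corresponding $\pi_1$ and $\pi_k$. A point of $\mathcal M$ is a *single knot* or a *double knot* if exactly one or both mid-quantiles are at a knot.

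Choosing an index $j_i$ in (2) for each $H_i$ defines an open set of probability vectors, which we call a *chart*. The charts cover $\mathcal M$. On a chart, $T$ equals one of four smooth *branches*,
$$
T_{\sigma\tau}=y_{j_1}-y_{j_0}+\lambda_1^\sigma\mu_1-\lambda_0^\tau\mu_0,\qquad \sigma,\tau\in\{+,-\}.
$$
The branch $T_{\sigma\tau}$ is *active*, and equals $T$, where $\sigma\mu_1\ge0$ and $\tau\mu_0\ge0$.

Now let $X\in[0,1]^d$ and $m(x)=E(Z\mid X=x)$. The regression model is
$$
T\{m(x)\}=w(x)^\top\beta\qquad\text{for all }x\in[0,1]^d.\tag{4}
$$
Here $w$ is a known vector of smooth, linearly independent functions, the first of which is 1. For example, a treatment effect with $w=1$ gives the partially linear model $H_{Y\mid A,X}(p)=\beta A+g(X)$.

Fix $s>0$ and $L>1$, and fix a positive $c_0$ below the smallest eigenvalue of $\int ww^\top dx$. Let $\mathcal P$ consist of the laws satisfying (4) for which
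$$
m(x)\in\mathcal M,\qquad \|m\|_{C^s}\le L,\qquad E\{w(X)w(X)^\top\}\succeq c_0I .
$$
The norm is the maximum, over coordinates, of the supremum norms of the derivatives of order less than $s$ and the Hölder constants of those of order $\lceil s\rceil-1$. Nothing else is assumed about the law $P_X$ of $X$, which may be continuous, discrete or mixed. For $n$ independent observations, the minimax risk is
$$
R_n=\inf_{\hat\beta}\sup_{\mathcal P}E|\hat\beta-\beta|.
$$

### 2.3 Estimation

Fix $K$, put $\delta=\delta_{n,K}$, and partition $[0,1]^d$ into cubic *cells* of side $h\asymp\delta^{1/s}$. By (1),
$$
n^Kh^{d(K-1)}\delta^{2K}\asymp1.\tag{5}
$$

In the first step, half of the sample gives a local polynomial estimate $\tilde m$, together with a set $G$ on which it is accurate (Lemma 2).

In the second step, the remaining data are used to compare two candidates $\beta^0$ and $\beta^1$ at distance $\Delta$. We retain the points $x\in G$ at which their fitted values differ by at least $(c_0/2)^{1/2}\Delta$. Each retained point receives one of finitely many *labels*, computed from $\tilde m(x)$ and the two fitted values (Lemma 3). The label specifies:

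* a chart;
* whether $T$, its branches and the fitted values are all multiplied by $-1$;
* which candidate then has the larger fitted value;
* a list $T_1,\dots,T_J$ of at most three branches;
* a polynomial $\Psi$ on $\mathbb R^J$ of degree at most $K$.

Write $\theta_0(x)<\theta_1(x)$ for the ordered fitted values, and form the pseudo-responses
$$
V_j=\frac{T_j\{\tilde m(X)\}+\nabla T_j\{\tilde m(X)\}^\top\{Z-\tilde m(X)\}-\theta_0(X)}{\theta_1(X)-\theta_0(X)},\qquad j\le J.\tag{6}
$$

A *class* is the set of retained points with a given cell and label. We cut the observations of each class into blocks of size $K\nu$, where $\nu=\lceil c_2nh^d\rceil$ for a small constant $c_2$, and discard the remainder. Each block gives $K$ independent averages of $\nu$ pseudo-responses. We insert them into the symmetric multi-affine form whose diagonal is $\Psi$, and choose the sign so that positive values favor $\beta^1$. The block statistics are summed in batches, and a majority vote of the signs decides which candidate *beats* the other.

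Finally, take a grid of mesh $\delta$ in a bounded set containing all possible $\beta$. Compare all pairs at distance at least $D_0\delta$, for a large constant $D_0$. The estimator $\hat\beta$ is a grid point that minimizes the largest distance to a point beating it, this distance being zero if there is no such point.

### 2.4 Theoretical results

Throughout, $s>0$ and $d\ge1$ are arbitrary, $n$ is large, and $c,C$ are positive constants that do not depend on $n$.

**Theorem 1.** *The estimator satisfies $\sup_{\mathcal P}E|\hat\beta-\beta|\le C\delta_{n,K}$ with*

1. *$K=2$, if $\mathcal M$ contains no double knot;*
2. *$K=3$, if $(\gamma_0-1)(\gamma_1-1)<0$ at every double knot in $\mathcal M$;*
3. *$K=4$, for every $\mathcal M$.*

**Theorem 2.** *Let $m^*$ be an interior point of $\mathcal M$, relative to the simplex. Then $R_n\ge c\,\delta_{n,K}$ with*

1. *$K=2$, if $m^*$ is a single knot whose bend is not 1;*
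2. *$K=3$, if $m^*$ is a double knot with $\gamma_0\ne1$ and $\gamma_1\ne1$;*
3. *$K=4$, if $m^*$ is a double knot with $(\gamma_0-1)(\gamma_1-1)>0$ and $\gamma_0\ne\gamma_1$.*

*These bounds hold even if the contrast is known to be constant, $P_X$ is known, and treatment is assigned with a known constant probability. In case 1, $X$ can be uniform. In cases 2 and 3, it can have a strictly positive density that is bounded by 2 and depends on $n$.*

If $\mathcal M$ contains no knots and $2s>d$, the linearization in (6) has bias $o(n^{-1/2})$, and least squares attains the parametric rate. The slow rates are therefore caused by the knots.

The same phenomenon occurs with a categorical covariate, as in a model with one fixed effect per cluster. Smoothness and the choice of design then play no role.

**Corollary 1.** *Let $X$ be uniform on $N=\lfloor n^\alpha\rfloor$ strata, where $0<\alpha<2/3$. Let the vectors $m(x)\in\mathcal M$ be restricted only by $T\{m(x)\}=\beta$. Then the bounds of Theorems 1 and 2 hold with $\delta_{n,K}$ replaced by $N^{(K-1)/(2K)}n^{-1/2}$.*

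The last result concerns one mid-quantile and no regression constraint. With the identity link, the closed-form estimator of Geraci and Farcomeni (2019) targets the projection
$$
\beta^\dagger=E\{w(X)w(X)^\top\}^{-1}E\{w(X)H_{Y\mid X}(p)\}.
$$

**Corollary 2.** *Drop (4), and suppose that the interior of $\mathcal M$ contains a knot of $H(p)$ whose bend is not 1. The minimax risk for $\beta^\dagger$ is $n^{-s/(2s+d)+o(1)}$.*

This is the limit $K\to\infty$ of (1), and it parallels the result of Lepski, Nemirovski and Spokoiny (1999) for the $L_1$ norm.

## 3. Results

We now take equally spaced response values. Let $\mathcal M$ contain all vectors whose entries are at least $\epsilon$ and whose quantile levels lie in $[\pi_1+\epsilon,\pi_k-\epsilon]$, for a sufficiently small fixed $\epsilon$.

### 3.1 Mid-median treatment effect

Let $k=4$ and $p=1/2$. Give the control group the probabilities $(0.4,0.2,0.3,0.1)$ and the treated group $(0.4,0.2,0.2,0.2)$. Both have $\pi_2=1/2$, and (3) gives $\gamma_0=1.2$ and $\gamma_1=1.5$. For larger $k$, split the last category. Case 3 of both theorems applies, so
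$$
R_n\asymp n^{-4s/(8s+3d)}\qquad(k\ge4).
$$
The treatment effect at this point is zero. The slow rate thus arises for small effects in a randomized experiment.

### 3.2 Mid-interquartile range

Let $p_0=1/4$ and $p_1=3/4$. A double knot requires $\pi_{j_1}-\pi_{j_0}=1/2$, which is impossible for adjacent indices.

For $k=4$ there is therefore no double knot. The vector $(0.1,0.3,0.3,0.3)$ is a single knot with bend $2/3$.

For $k=5$, a double knot must have $(j_0,j_1)=(2,4)$. This forces $m_3=m_1+m_5$, so $\gamma_0<1<\gamma_1$. The vector $(0.15,0.2,0.3,0.2,0.15)$ is such a point.

For $k=6$, the vector $(0.2,0.1,0.1,0.2,0.3,0.1)$ is a double knot with bends $1.5$ and $1.25$. For larger $k$, move a little mass from the sixth category to the new ones.

The theorems and Corollary 1 give the following rates, each exact up to constants.

| Contrast | Categories | Hölder model | $N$ strata |
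|---|---|---|---|
| Mid-interquartile range | $4$ | $n^{-2s/(4s+d)}$ | $N^{1/4}n^{-1/2}$ |
| Mid-interquartile range | $5$ | $n^{-3s/(6s+2d)}$ | $N^{1/3}n^{-1/2}$ |
| Mid-interquartile range | $\ge6$ | $n^{-4s/(8s+3d)}$ | $N^{3/8}n^{-1/2}$ |
| Mid-median treatment effect | $\ge4$ | $n^{-4s/(8s+3d)}$ | $N^{3/8}n^{-1/2}$ |

## 4. Discussion

In a single sample, a knot prevents regular estimation (Hirano and Porter, 2012) but leaves the rate $n^{-1/2}$ intact. After nonparametric adjustment for covariates, it changes the rate, and no amount of smoothness repairs the loss. The regression model still helps, since each rate in (1) is polynomially faster than the rate $n^{-s/(2s+d)}$ for the conditional probabilities.

Jittering does not avoid the problem. The jittered quantile function of a count has the form (2), with cumulative probabilities in place of mid-probabilities. Both theorems hold for its treatment effect, with the same proofs.

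Our results have three limitations. First, the lower bounds for $K=3$ and $K=4$ in the Hölder model use densities that are not uniformly bounded away from zero. Under such a bound, we only place the risk between $\delta_{n,2}$ and the rate in Theorem 1. Second, for $s>1$ the model restricts how $m(x)$ can cross a knot, and the upper bound uses this restriction. Third, the estimator depends on $s$ and is designed to attain the rate rather than for routine use.

## Appendix A: Supplementary theoretical results

### A.1 Auxiliary results

We say that a polynomial $\Psi$ *separates* two sets $S_0,S_1$ if, for some $c>0$, every $v$ within distance $c$ of $S_t$ satisfies
$$
(2t-1)\Psi(v)\ge c\Big\{1+\max_{j\ge1}|\nabla^j\Psi(v)|\Big\},\qquad t=0,1.\tag{A.1}
$$

**Lemma 1.** *Let $0<c_1\le1\le C_1$.*

*(a) A polynomial of degree $J$ separates the subsets of $\mathbb R^J$*
$$
S_0=\{v:\max_jv_j\le1-c_1\},\qquad S_1=\Big\{v:\max_jv_j\le1+C_1,\ \prod_j(1-v_j)\le0\Big\}.
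$$

*(b) A polynomial of degree four in $(a,z,b)$ separates the sets*
$$
S_t=\{a=t,\ z\le\min(a,b)\}\cup\{z=t,\ a\le z\le b\}\cup\{b=t,\ z\ge b,\ a\le b-c_1\},\qquad t=0,1.
$$

*Proof.* In each part we use a weight $\Xi\ge1$ that dominates all derivatives of $\Psi$ up to a constant, and that changes by a bounded factor over unit distances. It then suffices to show $(2t-1)\Psi\ge c\,\Xi$ on $S_t$ itself.

(a) Take $\Xi=\prod(1+|v_j|)$ and
$$
\Psi=\eta\prod(2+C_1-v_j)-\prod(1-v_j).
$$
The first product is at least $c\,\Xi$ on $S_1$, and the second is at least $c\,\Xi$ on $S_0$. Any small $\eta>0$ works.

(b) Take $\Xi=(1+|z|)(1+|a|)(1+|b|)(1+|a|+|b|)$. With $u=1-a$, put
$$
\Psi=(z-\tfrac12)\{ub(u+b-1)+\eta g\}+\eta M(b^2-u^2),\qquad g=1-2a-b^2-\Lambda a(a-1).
$$
Here $\Lambda=2+2/c_1$. We choose $M$ large and then $\eta$ small, and check the six pieces.

* *$t=1$, $a=1$.* Here $\Psi=\eta\{(\frac12-z)(1+b^2)+Mb^2\}$. The bound is clear if $z\le1/4$. Otherwise $z\le1$ and $b\ge1/4$, so the last term dominates.
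* *$t=0$, $a=0$.* Here $z\le0$ and $-\Psi=(\frac12-z)\{(1-\eta)b^2+\eta\}+\eta M(1-b^2)\ge c\,\Xi$.
* *$t=1$, $b=1$.* Here $z\ge1$ and $u\ge c_1$, so $(z-\frac12)u^2\ge c\,\Xi$. The remaining terms are $O(\eta\,\Xi)$.
* *$t=0$, $b=0$.* Here $z\ge0$ and $a\le-c_1$, so $1+a^2\le-g\le\Lambda u^2$. Hence $-\Psi\ge\eta\{z(1+a^2)+(M-\Lambda/2)u^2\}$.
* *$t=1$, $z=1$.* Here $u\ge0$ and $b\ge1$, so $|g|\le M(u^2+b^2)$ and $ub(u+b-1)\ge u^2$. For $\eta M\le1/6$,
$$
\Psi\ge\tfrac14ub(u+b-1)+\tfrac12\eta Mb^2\ge c(1+u)b(u+b)\ge c\,\Xi.
$$
* *$t=0$, $z=0$.* Here $u\ge1$ and $b\ge0$. The previous argument applies to $-\Psi$ with $u$ and $b$ interchanged. ∎

**Lemma 2.** *Let $r=n^{-s/(2s+d)}\log^2n$. From half of the sample one can construct $\tilde m:[0,1]^d\to\mathcal M$ and a set $G$ such that, with probability at least $1-1/n$,*
$$
\sup_G|\tilde m-m|\le r,\qquad P_X(G)\ge1-C/\log n,\qquad \int|\tilde m-m|^2dP_X\le r^2 .
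$$

*Proof.* Use cubes $Q$ of side $\ell\asymp n^{-1/(2s+d)}$. On $Q$, let $\phi$ be the vector of rescaled monomials of degree less than $s$, let $n_Q$ be the number of observations, and put
$$
\Sigma=(\log^2n)I+\sum_{X_i\in Q}\phi(X_i)\phi(X_i)^\top .
$$
Let $\tilde m(x)$ be a point of $\mathcal M$ nearest to the ridge fit $\sum_{X_i\in Q}\phi(x)^\top\Sigma^{-1}\phi(X_i)Z_i$.

Compare the fit with the Taylor polynomial of $m$. After multiplication by $\Sigma^{-1/2}$, the penalty term is $O(\log n)$ and the remainder term is $O(n_Q^{1/2}\ell^s)$. By Hoeffding's inequality the noise term is $O(\log n)$, except with probability $Ce^{-c\log^2n}$. Thus
$$
|\tilde m(x)-m(x)|^2\le C\{e(x)+\ell^{2s}\},\qquad e(x)=\phi(x)^\top\Sigma^{-1}\phi(x)\,(\log^2n+n_Q\ell^{2s}).
$$

The matrix Chernoff bound (Tropp, 2012) states that a sum of independent positive semidefinite matrices of fixed dimension, each of norm at most $\varepsilon$ and with total mean $I$, dominates $I/2$ except with probability $Ce^{-1/(8\varepsilon)}$. Normalize $\Sigma$ by its mean and split the penalty into small deterministic summands. This gives $\Sigma\succeq E\Sigma/2$, except with probability $Ce^{-c\log^2n}$.

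On this event $\int_Q\phi^\top\Sigma^{-1}\phi\,dP_X\le C/n$. A union bound and a sum over cubes give $\int e\,dP_X\le C\ell^{2s}\log^2n$. Take $G=\{e\le\ell^{2s}\log^3n\}$ and apply Markov's inequality. ∎

Note that $r^2\le\delta\le r$ for $K=2,3,4$.

**Lemma 3.** *Let $K$ be as in Theorem 1. Labels can be assigned so that the following holds on the event of Lemma 2 whenever $D=\Delta/\delta\ge D_0$. Each label specifies a pair $(S_0,S_1)$ from Lemma 1 whose polynomial has degree at most $K$.*

*Suppose that $\beta$ is within $C\delta$ of one of the two candidates, and let $B$ be a class with $P_X(B)>0$. Put $t=1$ if that candidate has the larger fitted value on $B$, and $t=0$ otherwise. Then $\bar v=E(V\mid X\in B)$ satisfies*
$$
\operatorname{dist}(\bar v,S_t)\le C/D,\qquad |\bar v|\le Cr/\delta .
$$

*Proof.* At a retained point $x$, choose a chart that contains a ball of fixed radius around $\tilde m(x)$. For large $n$ it contains $m(Q)$, where $Q$ is the closed cell of $x$. Subtract $y_{j_1}-y_{j_0}$ from $T$, its branches and the fitted values. All discrete choices made below are recorded in the label, as is the sign of $\theta_1(x)$, with zero counted as positive.

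Put $v_j=\{T_j(m)-\theta_0\}/(\theta_1-\theta_0)$. We write $\approx$ and $\lessapprox$ for relations that hold up to $C\delta$ before this normalization, or up to $C/D$ after it. Thus $T\approx\theta_t$. By Taylor's formula and $r^2\le\delta$, we also have $E(V_j\mid X)\approx v_j(X)$.

*Rigidity.* The four subsets of $Q$ on which a given branch is active are closed and cover $Q$. Their boundaries are nowhere dense, so the closures of their interiors also cover $Q$. Assign to each point an *essential* branch, namely one for which the point lies in that closure. An essential branch is active at the point.

The function $T_{\sigma\tau}(m)-w^\top\beta$ has bounded $C^s$ norm. If $T_{\sigma\tau}$ is essential at a point, all derivatives of order less than $s$ of this function vanish there. Taylor's formula gives
$$
|T_{\sigma\tau}(m)-T(m)|\le Ch^s\le C\delta\quad\text{on all of }Q.\tag{A.2}
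$$

*Known signs.* Call the sign of $\mu_i$ *known* at $x$ if $|\mu_i\{\tilde m(x)\}|>C_2r$, where $C_2$ is a Lipschitz constant for $\mu_i$. If the sign is unknown, then $\mu_i\{m(x)\}=O(r)$. We may then evaluate $\lambda_i^\pm$ at $\tilde m(x)$, since this changes $T$ and its branches by $O(r^2)$. All bends below are evaluated at $\tilde m(x)$.

We list only branches compatible with the known signs. These differ from $T$ by $O(r)$, which proves the bound on $|\bar v|$.

Where a *mixed* branch $T_{+-}$ or $T_{-+}$ is active, $T$ has a prescribed sign and $|T|\ge c(|\mu_0|+|\mu_1|)$. Call the mixed branch *wrong* if its prescribed sign is opposite to that of $\theta_1$. It follows that
$$
\text{if $t=1$ and the wrong branch is active at $x$, then every branch is $\approx T$ at $x$.}\tag{A.3}
$$

*Case 1: some sign is known, or $(\gamma_0-1)(\gamma_1-1)\le0$.* A mid-quantile is the maximum of its two pieces if its bend is at least 1, and their minimum if its bend is at most 1. After a possible change of sign, $T$ is therefore approximately the maximum of the compatible branches. If some sign is known, list these one or two branches. Otherwise list the three branches other than the wrong one. We use Lemma 1(a).

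All $v_j\lessapprox t$, which settles $t=0$. Let $t=1$. If some point of $B$ has a listed essential branch, (A.2) shows that the corresponding $v_j\approx1$ throughout $B$. If no point does, (A.3) gives the same conclusion for every $j$. In either case $\bar v$ is within $C/D$ of $S_1$.

*Case 2: both signs are unknown and $(\gamma_0-1)(\gamma_1-1)>0$.* Changing the signs of $T,\mu_0,\mu_1$ inverts both bends. Interchanging the two mid-quantiles changes the sign of $T$. We may thus assume $\gamma_1\ge\gamma_0>1$. With $\xi=\lambda_1^-\mu_1$ and $\zeta=\lambda_0^-\mu_0$, the contrast is, up to $O(r^2)$,
$$
T=\max(\xi,\gamma_1\xi)-\max(\zeta,\gamma_0\zeta).\tag{A.4}
$$
Its branches satisfy
$$
T_{+\tau}-T_{-\tau}=(\gamma_1-1)\xi,\qquad T_{\sigma+}-T_{\sigma-}=-(\gamma_0-1)\zeta,
$$
$$
T_{++}=\gamma_0T_{--}+(\gamma_1-\gamma_0)\xi=\gamma_1T_{--}+(\gamma_1-\gamma_0)\zeta.\tag{A.5}
$$
Put $(a,z,b)=(T_{--},T_{+-},T_{++})$ if $T>0$, and $(a,z,b)=(T_{++},T_{-+},T_{--})$ if $T<0$. Applying these identities in each quadrant gives
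$$
\begin{array}{ll}
z\le\min(a,b)&\text{where $a$ is active,}\\
a\le z\le b&\text{where $z$ is active,}\\
z\ge b,\quad b-a\ge(1-1/\gamma_1)|T|&\text{where $b$ is active.}
\end{array}\tag{A.6}
$$
In the same way,
$$
\max(T_{--},T_{++})\le\varphi(T),\qquad \varphi(u)=\max(\gamma_0u,\ u/\gamma_0).\tag{A.7}
$$
Let $C_1$ bound all bends and their inverses on $\mathcal M$, let $c_1=1/(2C_1)$, and write $e=\theta_1-\theta_0$.

*Case 2a: $\theta_0$ and $\theta_1$ have the same sign, and $(\gamma_0-1)\min(|\theta_0|,|\theta_1|)\ge e/2$.* For $D_0$ large, $T$ has this sign too. List $(a,z,b)$, keep these names after normalization, and use Lemma 1(b). By (A.6), each point of $B$ approximately satisfies the constraints of the piece of $S_t$ that belongs to its essential branch.

If only one essential branch occurs on $B$, the claim follows because that piece is convex. The branches $a$ and $b$ cannot both occur. Indeed, (A.2) would give $a\approx b$ on $B$, whereas $c_1\lessapprox b-a$ wherever $b$ is active.

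If $a$ and $z$ occur, then $a\approx z\approx t$ by (A.2), and $z\lessapprox b$ throughout $B$. If $z$ and $b$ occur, then $z\approx b\approx t$ and $a\lessapprox z$ throughout $B$. In both situations $\bar v$ is within $C/D$ of the middle piece.

*Case 2b: the rest of Case 2.* Considering in turn $\theta_0\ge0$, $\theta_0<0<\theta_1$ and $\theta_1\le0$, we find
$$
\varphi(\theta_0)\le\theta_1-e/(2\gamma_0),\qquad \varphi(\theta_1)\le\theta_1+\gamma_0e.
$$
List $T_{--}$ and $T_{++}$, and use Lemma 1(a) with $J=2$. By (A.7), both coordinates are $\lessapprox1-c_1$ if $t=0$, and $\lessapprox1+C_1$ if $t=1$.

It remains to check the product condition for $t=1$. If some point of $B$ has a listed essential branch, that coordinate is $\approx1$ on $B$ by (A.2). Otherwise (A.3) and the middle line of (A.6) give $a\lessapprox1\lessapprox b$ throughout $B$, where the sign of $\theta_1$ fixes which coordinate is $a$. These inequalities pass to the average.

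*Degrees.* The degree is at most two if some sign is known, at most three in Case 1, and at most four in Case 2. If both signs are unknown, compactness shows that $\tilde m(x)$ is within $o(1)$ of a double knot in $\mathcal M$. For large $n$ this cannot happen in case 1 of Theorem 1, and it cannot lead to Case 2 in case 2 of that theorem. ∎

**Lemma 4.** *Let $\Pi_0,\Pi_1$ be distributions on probability vectors within $C\delta$ of a fixed positive vector, with equal mixed moments up to order $K-1$. Let $F_t$ be the law of conditionally independent Poisson counts with mean vector $\tau m$, where $m\sim\Pi_t$. If $\delta$ is small and $\tau\delta^2\le1$, then $\chi^2(F_1,F_0)\le C(\tau\delta^2)^K$.*

*Proof.* Let $m^\circ=\exp(E_{\Pi_0}\log m)$ coordinatewise, and let $F^\circ$ be the Poisson law with means $\tau m^\circ$. Since $E_{\Pi_0}m-m^\circ=O(\delta^2)$, Jensen's inequality gives $F_0\ge e^{-C\tau\delta^2}F^\circ$.

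Put $u=(m-m^\circ)/\sqrt{m^\circ}$. The likelihood ratios of $m$ and $m'$ with respect to $F^\circ$ have inner product $\exp(\tau u^\top u')$. Therefore
$$
\chi^2(F_1,F_0)\le C\sum_{j\ge K}\frac{\tau^j}{j!}\big|E_{\Pi_1}u^{\otimes j}-E_{\Pi_0}u^{\otimes j}\big|^2\le C(\tau\delta^2)^K.\qquad∎
$$

### A.2 Proof of Theorem 1

The parameter $\beta$ is bounded, because $c_0|\beta|^2\le E\,T\{m(X)\}^2$. Events of probability $O(1/n)$ can therefore be ignored. We condition on a first step that satisfies Lemma 2. In the second step we use a Poisson number of observations with mean $n/4$, which is available except with probability $e^{-cn}$.

Put $\rho=\nu\delta^2$ and $r_0=n^{-s/(2s+d)}$. Then
$$
\rho\asymp\max\{\delta^2,\ (\delta/r_0)^{2+d/s}\}.
$$
Since $\delta/r_0$ is a negative power of $n$,
$$
\rho\le n^{-c},\qquad \rho\,r/\delta\le1.\tag{A.8}
$$
Let $\beta^*$ be a grid point nearest to $\beta$. Consider its comparison with a grid point at distance $\Delta=D\delta$, where $D\ge D_0$.

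*Number of blocks.* The eigenvalue condition and the boundedness of $w$ show that the retained set has $P_X$-mass at least $c$. There are at most $Ch^{-d}$ classes. For the analysis only, discard the classes of mass below $ch^d$ and split the others at random. This gives at least $ch^{-d}$ subclasses, each of mass of order $h^d$.

Their counts are independent Poisson variables. For $c_2$ small, each count is at least $K\nu$ with probability at least $c\min(1,nh^d)^K$. By (5),
$$
h^{-d}\min(1,nh^d)^K\asymp n^Kh^{d(K-1)}\nu^{-K}\asymp\rho^{-K}.
$$
Chernoff's inequality now gives at least $c\rho^{-K}$ blocks, except with probability $\exp(-c\rho^{-K})$.

*One block.* Condition on class memberships. The blocks are independent, and the observations in a block are independent and identically distributed. Its statistic $U$ has mean $\pm\Psi(\bar v)$. For $D_0$ large, Lemma 3 and (A.1) show that this mean favors $\beta^*$ and has absolute value at least $c$.

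Since $|V|\le C/\Delta$, expanding the multi-affine form around $\bar v$ gives
$$
\operatorname{var}U\le C\sum_{j=1}^K(\rho D^2)^{-j}|\nabla^j\Psi(\bar v)|^2 .
$$
We have $|\nabla^j\Psi(\bar v)|\le C|EU|$ by (A.1). We also have $|\nabla^j\Psi(\bar v)|\le C(r/\delta)^{K-j}$, because the degree is at most $K$. Multiplying these two bounds and using (A.8) gives
$$
\operatorname{var}U\le CD^{-2}\rho^{-K}|EU|.
$$

*One comparison.* Take batches of $\lceil C_3D^{-2}\rho^{-K}\rceil$ blocks, with $C_3$ large. By Chebyshev's inequality, a batch sum has the wrong sign with probability at most $1/4$. For $D_0$ large there are at least $c\min(D^2,\rho^{-K})$ batches. Hence $\beta^*$ loses the vote with probability at most $2\exp\{-c\min(D^2,n^c)\}$.

*Conclusion.* Let $W$ be the largest distance from $\beta^*$ to a grid point that beats it. There are $O(D^{\dim\beta})$ grid points within distance $D\delta$, and polynomially many in all. Summing the last bound gives $EW\le C\delta$.

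If $|\hat\beta-\beta^*|\ge D_0\delta$, one of the two points beats the other, and the definition of $\hat\beta$ gives $|\hat\beta-\beta^*|\le W$. Thus $E|\hat\beta-\beta|\le C\delta$. ∎

### A.3 Proof of Theorem 2

In this section $\delta=c_4\delta_{n,K}$ and $h\asymp(C_4\delta)^{1/s}$, with $1/h$ an integer. We choose $C_4$ large and then $c_4$ small.

*Paths in a level set.* For each choice of branches, the differentials of $H_0$ and $H_1$ at $m^*$ are linearly independent. For treatment effects this is clear, even with the treatment probability held fixed.

For spreads, the differential at a knot is a multiple of one $d\pi_j$. Between knots it is a multiple of a strictly convex combination of $d\pi_j$ and $d\pi_{j+1}$. The only linear relation on the simplex is $\sum_j(-1)^jd\pi_j=0$, so independence holds here too.

Choose a plane through $m^*$ on which these differentials are independent and the treatment probability is constant. For directions $v$ in this plane, put
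$$
H_i^\delta(v)=\{H_i(m^*+\delta v)-H_i(m^*)\}/\delta,\qquad T^\delta=H_1^\delta-H_0^\delta .
$$
As $\delta\to0$, each branch converges, with all its derivatives on compact sets, to a linear function. Denote the piecewise linear limit of $T^\delta$ by $T^0$.

Fix a level $l$. For $g$ in a bounded interval, solve $(H_1^\delta,H_0^\delta)=(g+l,g)$ by the inverse function theorem, using the branches dictated by the signs of $g+l$ and $g$. The solution is continuous in $g$, and it is smooth except at $g=0$ and $g=-l$.

Now substitute $g=\psi(u)$. Here $\psi$ is smooth, has period one, has a sufficiently large interval around zero as its range, and has all derivatives zero wherever it equals $0$ or $-l$. We obtain a smooth periodic path $v_{\delta,l}(u)$ in $\{T^\delta=l\}$. Its derivatives are bounded uniformly in $\delta$, and it converges as $\delta\to0$.

If $U$ is a function whose $j$th derivatives are $O(h^{-j})$, then
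$$
m(x)=m^*+\delta\,v_{\delta,l}\{U(x)\}\tag{A.9}
$$
satisfies $\|m-m^*\|_{C^s}\le C\delta h^{-s}\le L-1$. For large $n$ it takes values in $\mathcal M$, and its contrast is the constant $T(m^*)+l\delta$.

*Case 1.* Let $X$ be uniform, $l=0$, and
$$
U(x)=\sum_{j\in\mathbb Z^d}\omega_j\,\kappa(x/h-j).
$$
The $\omega_j$ are independent and uniform on $[0,1]$. The function $\kappa$ is smooth, compactly supported and equal to 1 on $[0,1]^d$. At each $x$ some $\omega_j$ has coefficient 1, so $U(x)$ is uniform modulo 1. The prior mean of (A.9) is therefore a constant vector $\bar m$.

The function $T^0$ is the maximum or the minimum of two distinct linear functions, and the path visits both sides of their common edge. Jensen's inequality is thus strict, and $|T(\bar m)-T(m^*)|\ge c\delta$.

Compare the mixture with the model $m\equiv\bar m$. For independent draws $m,m'$ from the prior,
$$
1+\chi^2=E(1+I)^n\le Ee^{nI},\qquad I=\int\sum_o\frac{(m_o-\bar m_o)(m'_o-\bar m_o)}{\bar m_o}\,dx .
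$$
The contributions of the cells to $I$ have mean zero and size $O(h^d\delta^2)$. They can be divided into a bounded number of families, each consisting of independent terms. Hölder's inequality and Hoeffding's lemma give
$$
1+\chi^2\le\exp(Cn^2h^d\delta^4).
$$
For $K=2$ and $c_4$ small, this is close to 1. The two hypotheses cannot be distinguished reliably, and their contrasts differ by at least $c\delta$. Hence $R_n\ge c\delta$.

*Cases 2 and 3: matching moments.* The set $\Gamma=\{T^0=1\}$ consists of two rays and a segment. They lie on the three distinct lines $T^0_{--}=1$, $T^0_{+-}=1$ and $T^0_{++}=1$. We claim that, for some $\varepsilon>0$, no nonzero polynomial of degree less than $K$ is both nonpositive on $\Gamma$ and nonnegative on $(1+\varepsilon)\Gamma$.

Otherwise there are such polynomials $\Psi_\varepsilon$ of unit norm, with a nonzero limit $\Psi$ along a sequence $\varepsilon\to0$. Then $\Psi=0$ on $\Gamma$. Dividing $\Psi_\varepsilon\{(1+\varepsilon)v\}-\Psi_\varepsilon(v)\ge0$ by $\varepsilon$ also gives
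$$
v^\top\nabla\Psi(v)\ge0\qquad(v\in\Gamma).\tag{A.10}
$$
A nonzero polynomial that vanishes on three distinct lines has degree at least three. This proves the claim for $K=3$.

For $K=4$, the polynomial $\Psi$ must be a nonzero multiple of $(T^0_{--}-1)(T^0_{+-}-1)(T^0_{++}-1)$. By the symmetries used in Lemma 3, we may assume that $T^0$ has the form (A.4) with $\gamma_1>\gamma_0>1$. On the ray $\{T^0_{--}=1,\ \xi<0\}$, (A.5) shows that $v^\top\nabla\Psi$ is a nonzero multiple of
$$
\xi\,\{(\gamma_1-\gamma_0)\xi+\gamma_0-1\}.
$$
This changes sign on $\xi<0$, which contradicts (A.10) and proves the claim.

Let $\phi(v)$ be the vector of nonconstant monomials of degree less than $K$. By the claim, the set
$$
\{\phi(v')-\phi(v):v\in\Gamma,\ v'\in(1+\varepsilon)\Gamma\}
$$
lies in no closed half-space through the origin. The origin is therefore interior to the convex hull of finitely many of its points, and this persists under small perturbations of those points. For small $\delta$ we obtain finitely supported distributions on the paths $v_{\delta,1}$ and $v_{\delta,1+\varepsilon}$ whose moments agree exactly up to order $K-1$.

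*Cases 2 and 3: the priors.* In each cell $Q$, take a concentric cube with two thirds of its volume, and let $X$ be uniform on the union of these cubes. This law converges weakly to the uniform law, so it satisfies the eigenvalue condition for large $n$.

Let $\kappa_Q$ be a rescaled smooth function equal to 1 on the inner cube and to 0 near the boundary of $Q$. Under hypothesis $t\in\{0,1\}$, use (A.9) with $l=1+t\varepsilon$ and $U=\sum_Qu_Q\kappa_Q$. The $u_Q\in[0,1]$ are independent, and are drawn so that $v_{\delta,l}(u_Q)$ has the matching distribution.

Give the statistician a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. The category counts in the cells are sufficient, and they are independent across cells. By Lemma 4, the two mixtures satisfy
$$
1+\chi^2\le\exp\{Ch^{-d}(nh^d\delta^2)^K\}.
$$
This is close to 1 when $c_4$ is small. The contrasts differ by $\varepsilon\delta$, so $R_n\ge c\delta$.

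Finally, mix the design with the uniform law, giving the latter weight $n^{-2}$. Its density becomes strictly positive, and the sample laws change by at most $1/n$ in total variation. ∎

### A.4 Proofs of the corollaries

*Corollary 1.* Use the strata as cells, replace $h^{-d}$ by $N$, and put $\delta=N^{(K-1)/(2K)}n^{-1/2}$. Relative frequencies, projected onto $\mathcal M$, have uniform error at most $r=(N/n)^{1/2}\log n$ with probability at least $1-1/n$. The condition $\alpha<2/3$ gives $r^2\le\delta$. Also $\rho\asymp N^{-1/K}$ and $r/\delta=N^{1/(2K)}\log n$, so (A.8) holds. Inequality (A.2) is trivial for any active branch, since $m$ is constant on a cell. The proof of Theorem 1 therefore applies.

For the lower bounds, draw the vectors $m(x)$ independently across strata from the distributions in Section A.3. The same divergence bounds hold with $N$ in place of $h^{-d}$. ∎

*Corollary 2.* The mid-quantile is Lipschitz on $\mathcal M$. Regress its value at $\tilde m(X)$ on $w(X)$ in the second half of the sample, and truncate to a fixed bounded set. The integrated bound in Lemma 2, whose proof does not use (4), gives risk $O(r)$.

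For the lower bound, fix any $K\ge2$ and choose $\delta$ and $h$ as in Section A.3. Since $|u|$ is not a polynomial, there are two finitely supported laws on $[-1,1]$ with equal moments up to order $K-1$ and different values of $E|u|$. Move along a line through the knot, with $\mu=\delta u$. Then
$$
H(p)=y_j+\tfrac12\delta\{(\lambda^++\lambda^-)u+(\lambda^+-\lambda^-)|u|\}+O(\delta^2).
$$
Take $u(x)=\sum_Qu_Q\kappa_Q(x)$ with independent draws from these laws, and use the design on inner cubes. The prior means of $\beta^\dagger$ differ by at least $c\delta$, and its prior standard deviations are $O(\delta h^{d/2})$. Lemma 4 again makes the mixtures close, so the risk is at least $c\,\delta_{n,K}$. As $K$ is arbitrary, the result follows. ∎
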